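# The Worst-Case Relevant Information Loss of Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly how much information about a signal of given rank can be lost when its noisy observation is reduced by principal component analysis. The result is an explicit function of the noise eigenvalues, valid for every noise covariance and every number of retained components. It replaces an upper bound of Geiger and Kubin, under the same assumptions, by the best possible one. We also find the worst case for a prescribed eigenvalue threshold, which covers signals of arbitrary rank, and the worst case for non-Gaussian noise.

## I. Introduction

Principal component analysis (PCA) ranks directions by their variance, regardless of whether this variance is due to the signal or to the noise. For white Gaussian noise this does no harm, and a low-rank signal survives dimensionality reduction without loss. For colored noise, the PCA may keep a noisy direction and drop an informative one. How much information can be lost in this way?

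The information-theoretic study of the PCA goes back to Linsker [1] and Plumbley [2]. Geiger and Kubin [3] treated colored noise using the notion of *relevant information loss*. Suppose that $M$ out of $N$ components are kept, that the signal covariance has rank at most $M$, and that the noise covariance has eigenvalues $\mu_1\ge\dots\ge\mu_N>0$. If the noise is at least as Gaussian as the observation, in the sense of (5) below, then by [3, Thm. 2] the loss is at most

$$
\frac12\sum_{i=M+1}^N\ln\frac{\mu_1}{\mu_i}. \tag{1}
$$

The same authors later carried Plumbley's Gaussian bound over to decimation systems [4]. Giraldi et al. [5] showed for Gaussian models that the most informative projection solves a generalized eigenvalue problem, and that it is lossless once its dimension reaches the signal rank. Unlike the PCA, this projection requires knowledge of the noise covariance. In random matrix models, Nadakuditi [6] studied when the principal components are the informative ones, and Leeb and Romanov [7] analyzed the benefit of whitening. We are not aware of a sharpening of (1) in this literature.

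In this paper we replace (1) by the exact maximum. It involves at most $2K$ noise eigenvalues for a signal of rank $K\le M$, and it does not depend on the $M-K$ largest ones. After fixing the signal model (Section II), we establish two determinant inequalities (Section III), which are related to classical work on the inefficiency of least squares [8]–[11]. Section IV contains the main results, and Section V illustrates them with examples.

## II. Relevant Information Loss in the PCA

We use the model of [3]. Let

$$
\mathbf X=\mathbf S+\mathbf N,
$$

where the signal $\mathbf S$ and the noise $\mathbf N$ are independent, zero-mean random variables (RVs) in $\mathbb R^N$. Their covariance matrices are $C_S\succeq0$ and $C_N\succ0$, and the differential entropy $h(\mathbf N)$ is finite.

The eigenvalues of $C_X=C_S+C_N$ and of $C_N$, in decreasing order, are $\{\lambda_i\}$ and $\{\mu_i\}$. We set $\mu_i=\infty$ for $i\le0$. If $\operatorname{rank}C_S\le K$, Weyl's inequalities give

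$$
\mu_i\le\lambda_i\le\mu_{i-K}. \tag{2}
$$

Fix $1\le M<N$ and put $n=N-M$. Let $[W\ U]$ be an orthogonal matrix of eigenvectors of $C_X$, where $W$ belongs to $\lambda_1,\dots,\lambda_M$ and $U$ to the remaining $n$ eigenvalues. The PCA outputs $\mathbf Y_M=W^T\mathbf X$. If $\lambda_M=\lambda_{M+1}$, every such choice of eigenvectors is called a PCA.

**Definition 1** (Relevant Information Loss, [2], [3])**.** The information loss relevant w.r.t. $\mathbf S$ is

$$
L_{\mathbf S}(\mathbf X\to\mathbf Y_M)=I(\mathbf S;\mathbf X)-I(\mathbf S;\mathbf Y_M).
$$

For an RV $\mathbf Z$, let $\mathbf Z_G$ be Gaussian with the same mean and covariance, and let

$$
J(\mathbf Z)=D(\mathbf Z\|\mathbf Z_G)=h(\mathbf Z_G)-h(\mathbf Z).
$$

We use [3, Lemma 1] in the following form.

**Lemma 1.** *The loss equals $L_{\mathbf S}(\mathbf X\to\mathbf Y_M)=\Gamma+\Delta$, where*

$$
\Gamma=\frac12\ln\left[\det(U^TC_XU)\det(U^TC_N^{-1}U)\right], \tag{3}
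$$

$$
\Delta=\left[J(\mathbf N)-J(W^T\mathbf N)\right]-\left[J(\mathbf X)-J(\mathbf Y_M)\right]. \tag{4}
$$

*Both brackets in (4) are non-negative.*

*Proof:* See Appendix.

The two brackets are the conditional divergences of [3]. The assumption under which (1) was proved is therefore

$$
\Delta\le0. \tag{5}
$$

For Gaussian noise, (5) holds whatever the distribution of the signal. If the signal is Gaussian too, then $\Delta=0$.

## III. Two Determinant Inequalities

Maximizing (3) is difficult because the discarded subspace depends on the signal. We will reduce the problem to the following one, in which the subspace is free.

**Lemma 2.** *Let $F\succ0$ be a $d\times d$ matrix with eigenvalues $\sinh^2s_i$, where $s_1\ge\dots\ge s_d>0$. Let $V$ be a $d\times n$ matrix with $V^TV=I$. Then*

$$
\frac12\ln\frac{\det(I+V^TFV)}{\det\left(I+(V^TF^{-1}V)^{-1}\right)}
\le\sum_{j=1}^{\min(n,d-n)}\ln\cosh(s_j-s_{d+1-j}). \tag{6}
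$$

*Proof:* See Appendix.

If $F$ is replaced by $cF$, the limit $c\to\infty$ of (6) is the determinant inequality of Bloomfield and Watson [8] and Knott [9]. The first-order term as $c\to0$ is Rao's trace inequality [10]. Further results of this type can be found in [11]. Our proof follows the strategy of [8], [9], in which a stationarity condition splits the space into invariant planes.

The second inequality allows the matrix to be indefinite and accounts for the rank of the signal.

**Lemma 3.** *Let $P\succeq0$ be $M\times M$, let $Q\succeq0$ be $n\times n$, and let $H$ be $N\times K$. Let*

$$
E=\begin{bmatrix}-P&0\\0&Q\end{bmatrix}+HH^T
$$

*have eigenvalues $e_1\ge\dots\ge e_N$ and lower right $n\times n$ block $E_{22}$. Put $s_i=\operatorname{arsinh}\sqrt{\max(e_i,0)}$ for $i\le N$, and $s_i=0$ for $i>N$. Then*

$$
\frac12\ln\frac{\det(I+E_{22})}{\det(I+Q)}
\le\sum_{j=1}^{\min(n,K)}\ln\cosh(s_j-s_{n+K+1-j}). \tag{7}
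$$

*Proof:* See Appendix.

## IV. The Worst Case of the PCA

Fix a rank bound $1\le K\le N$. We pair the noise eigenvalues as follows:

$$
r=\min(K,N-M),\qquad a_j=\mu_{M-K+j},\qquad b_j=\mu_{N+1-j},\qquad j=1,\dots,r.
$$

Thus $a_j\ge\mu_M\ge\mu_{M+1}\ge b_j$.

**Definition 2** (Loss Profile)**.** For $0<b\le a\le\infty$ and finite $t\ge b$, let

$$
\psi_t(a,b)=
\begin{cases}
\dfrac12\ln\dfrac tb, & t\le a,\\[3mm]
\ln\dfrac{t-\sqrt{(t-a)(t-b)}}{\sqrt{ab}}, & t\ge a.
\end{cases}
$$

The loss profile of the noise is $\Psi(t)=\sum_{j=1}^r\psi_t(a_j,b_j)$, for $t\ge\mu_{M+1}$.

**Proposition 1** (Elementary Properties)**.** *Let $\theta_t(\mu)=\operatorname{arcosh}\sqrt{\max(t/\mu,1)}$. Then:*

1. $\psi_t(a,b)=\ln\cosh\left(\theta_t(b)-\theta_t(a)\right)$.
2. *On $t\ge a$, $\psi_t(a,b)$ is a non-increasing, convex function of $\ln t$.*
3. $0\le\psi_t(a,b)\le\frac12\ln(a/b)$.
4. *For $t>a$, $\psi_t(a,b)\le\dfrac{t}{8(t-a)}\ln^2(a/b)$.*

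*Proof:* See Appendix.

We first treat a PCA which separates the eigenvalues of $C_X$ at a threshold $t$. Here the signal may have any rank, including full rank.

**Theorem 1** (Worst Case for a Given Threshold)**.**

1. *Let $\operatorname{rank}C_S\le K$ and $\lambda_{M+1}\le t\le\lambda_M$. Then $\Gamma\le\Psi(t)$ for every PCA. In particular, under (5),*
$$
L_{\mathbf S}(\mathbf X\to\mathbf Y_M)\le\Psi(t).
$$
2. *Let the noise be Gaussian with any covariance $C_N\succ0$, and let $t\in[\mu_{M+1},\mu_{M-K}]$ be finite. Then there are a Gaussian signal of rank at most $K$ with $\lambda_{M+1}\le t\le\lambda_M$, and a PCA, for which the loss equals $\Psi(t)$.*

*Proof:* See Appendix.

By (2), the second part covers every threshold that can occur. Maximizing over the threshold leads to our main result.

**Theorem 2** (Worst Case of the PCA)**.** *Fix $C_N\succ0$ and $K\le M$. The maximum of $L_{\mathbf S}(\mathbf X\to\mathbf Y_M)$ over all models satisfying $\operatorname{rank}C_S\le K$ and (5), and over their PCAs, is*

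$$
\boxed{\;\Lambda=\max_{1\le k\le r}\left[\frac12\sum_{j=1}^{k}\ln\frac{a_k}{b_j}
+\sum_{j=k+1}^{r}\ln\frac{a_k-\sqrt{(a_k-a_j)(a_k-b_j)}}{\sqrt{a_jb_j}}\right].\;} \tag{8}
$$

*It is attained by a Gaussian signal in Gaussian noise. For $K>M$ the corresponding supremum is infinite.*

*Proof:* See Appendix.

The maximizers may have $\lambda_M=\lambda_{M+1}$. Whenever $\mu_M>\mu_{M+1}$, however, the proof shows that $\Lambda$ is also the supremum over signals for which the principal subspace is unique.

**Corollary 1.** *For $K\le M$,*

$$
\frac12\ln\frac{\mu_{M-K+1}}{\mu_N}\;\le\;\Lambda\;\le\;
\frac12\sum_{j=1}^r\ln\frac{\mu_{M-K+j}}{\mu_{N+1-j}}\;\le\;
\frac12\sum_{i=M+1}^N\ln\frac{\mu_1}{\mu_i}. \tag{9}
$$

*Hence $\Lambda=0$ if and only if $\mu_{M-K+1}=\mu_N$. If the noise eigenvalues are distinct, $\Lambda$ is strictly smaller than (1), except when $K=M=N-1$.*

*Proof:* The bracket in (8) is $\Psi(a_k)$. The first two inequalities follow from the third property in Proposition 1, taking $k=1$ for the lower bound. The last one follows from $a_j\le\mu_1$ and $r\le N-M$. If $\mu_{M-K+1}=\mu_N$, every term of the middle sum vanishes. For distinct eigenvalues, equality in the last step requires $r=N-M$ and $M-K+j=1$ for all $j\le r$, i.e., $K=M=N-1$. ∎

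For nearly white noise, (9) shows that the worst case is of first order in $\ln(a_1/b_1)$. If the retained components are strong, the loss is only of second order.

**Corollary 2.** *Let $\operatorname{rank}C_S\le K\le M$, let (5) hold, and let $\lambda_M>a_1$. Then*

$$
L_{\mathbf S}(\mathbf X\to\mathbf Y_M)\le\frac{\lambda_M}{8(\lambda_M-a_1)}\sum_{j=1}^r\ln^2\frac{a_j}{b_j}.
$$

*Proof:* Take $t=\lambda_M$ in Theorem 1 and apply the fourth property in Proposition 1. ∎

We finally drop assumption (5). Lemma 1 shows that this increases the worst case by at most $J(\mathbf N)$. This increase is exact for every noise covariance.

**Theorem 3** (Non-Gaussian Noise)**.** *Fix $C_N\succ0$, $K\le M$, and $\delta\ge0$. Over all models with $\operatorname{rank}C_S\le K$ and $J(\mathbf N)\le\delta$, and over their PCAs,*

$$
\sup L_{\mathbf S}(\mathbf X\to\mathbf Y_M)=\Lambda+\delta.
$$

*Proof:* See Appendix.

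## V. Examples

In the following examples the noise is Gaussian, and information is measured in nats.

### A. A single source in colored noise

For $K=1$, Theorem 2 gives $\Lambda=\frac12\ln(\mu_M/\mu_N)$. Let $\mu_i=1/i$ and $N=2M$. Then $\Lambda=\frac12\ln2\approx0.35$ in every dimension. The bound (1) equals $\frac12\ln(N!/M!)$, which is about $107.6$ for $N=100$ and grows like $\frac N4\ln N$.

### B. A worst-case signal not aligned with the noise

Let $N=4$ and $M=K=2$, and let the noise eigenvalues be $25,16,9,1$. The two candidates in (8) are

$$
\Psi(25)=\ln5+\ln\frac{13}{12}=\ln\frac{65}{12},\qquad \Psi(16)=\ln\frac{64}{12}.
$$

Thus $\Lambda=\ln\frac{65}{12}$, whereas (1) gives $\ln\frac{100}{12}$. The worst case is approached, as $\varepsilon\downarrow0$, by a Gaussian signal with

$$
C_N=\begin{bmatrix}25&0&0&0\\0&13&\sqrt{12}&0\\0&\sqrt{12}&12&0\\0&0&0&1\end{bmatrix},\qquad
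C_S=\begin{bmatrix}0&0&0&0\\0&12&-\sqrt{12}&0\\0&-\sqrt{12}&1&0\\0&0&0&24-\varepsilon\end{bmatrix},
$$

for which $C_X=\operatorname{diag}(25,25,13,25-\varepsilon)$.

Suppose instead that $C_S$ commutes with $C_N$ and that $\lambda_2>\lambda_3$. The PCA then drops two eigenvectors of $C_N$. If at most one of them carries signal, the loss is at most $\ln5$, since $\lambda_3\le25$. If both do, the retained directions contain only noise, so $\lambda_3<16$ and the loss is at most $\ln\frac{64}{12}$. Such signals therefore stay away from the worst case, and the square-root terms in (8) are needed.

## VI. Conclusion

We computed the largest relevant information loss of the PCA for every noise covariance and every signal rank. We also obtained the exact worst case for a prescribed eigenvalue threshold, and for noise at a bounded divergence from the Gaussian distribution. All results concern the PCA of the true covariance matrix. It remains open how the worst case changes when this matrix is estimated from finitely many samples.

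## Appendix

### A. Proof of Lemma 1

The data processing inequality for divergence gives $J(W^T\mathbf N)\le J(\mathbf N)$ and $J(\mathbf Y_M)\le J(\mathbf X)$. Since $h(\mathbf X)\ge h(\mathbf N)>-\infty$, all four quantities are finite. By independence,

$$
L_{\mathbf S}(\mathbf X\to\mathbf Y_M)=h(\mathbf X)-h(\mathbf N)-h(\mathbf Y_M)+h(W^T\mathbf N)
=\frac12\ln\frac{\det C_X\,\det(W^TC_NW)}{\det(W^TC_XW)\,\det C_N}+\Delta.
$$

Now use $\det C_X=\det(W^TC_XW)\det(U^TC_XU)$ and the Schur complement identity $\det(W^TC_NW)=\det C_N\det(U^TC_N^{-1}U)$. ∎

### B. Proof of Lemma 2

By compactness we may assume that $V$ maximizes the left side of (6). Put

$$
A=V^TFV,\qquad B=(V^TF^{-1}V)^{-1},\qquad \Phi=B(I+B)^{-1}.
$$

*Stationarity.* The gradient of the left side of (6) w.r.t. $V$ is $FV(I+A)^{-1}+F^{-1}VB\Phi$. It is orthogonal to every $\dot V$ with $V^T\dot V=0$, since these directions are tangent to the constraint. Its columns thus lie in the range of $V$, and applying the projector $VV^T$ gives

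$$
FV(I+A)^{-1}+F^{-1}VB\Phi=V\left[A(I+A)^{-1}+\Phi\right]. \tag{10}
$$

Multiply (10) by $V^TF$ from the left and by $I+A$ from the right. With $(I+B)\Phi=B$ we obtain

$$
\begin{aligned}
V^TF^2V&=A^2+(A-B)\Phi(I+A)\\
&=A^2+(I+A)\Phi(I+A)-B-BA.
\end{aligned} \tag{11}
$$

The left side and the first three terms of the last line are symmetric. Hence $BA$ is symmetric, so $A$ and $B$ commute. Multiplying $V$ from the right by an orthogonal matrix does not change (6). We may thus assume $A=\operatorname{diag}(x_i)$ and $B=\operatorname{diag}(y_i)$. By (11), $V^TF^2V$ is then diagonal too.

*Invariant planes.* Let $v_i$ be the columns of $V$, and let $\mathcal V_i=\operatorname{span}\{v_i,Fv_i\}$. Multiplying the $i$-th column of (10) by $F$ shows that $F^2v_i\in\mathcal V_i$, so $\mathcal V_i$ is $F$-invariant. These spaces are mutually orthogonal, because $v_i^TF^mv_j=0$ for $i\ne j$ and $m=0,1,2$. If $p$ of them are two-dimensional, then $p\le n$ and $n+p\le d$.

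The left side of (6) equals $\frac12\sum_i\ln\frac{1+x_i}{1+y_i}$. If $\dim\mathcal V_i=1$, then $x_i=y_i$ and the $i$-th term vanishes. Otherwise, let $\alpha=\sinh^2\sigma$ and $\beta=\sinh^2\tau$, with $\sigma\ge\tau>0$, be the eigenvalues of $F$ on $\mathcal V_i$. On this plane $F+\alpha\beta F^{-1}=(\alpha+\beta)I$, so $y_i=\alpha\beta/(\alpha+\beta-x_i)$. With $z=\alpha+\beta-x_i+\alpha\beta>0$, the inequality of arithmetic and geometric means gives

$$
\begin{aligned}
\frac{1+x_i}{1+y_i}&=(1+\alpha)(1+\beta)+\alpha\beta-z-\frac{\alpha\beta(1+\alpha)(1+\beta)}{z}\\
&\le\left(\sqrt{(1+\alpha)(1+\beta)}-\sqrt{\alpha\beta}\right)^2=\cosh^2(\sigma-\tau).
\end{aligned}
$$

*Pairing.* Order the $p$ differences $\sigma-\tau$ decreasingly and pad them with zeros to a sequence $(g_j)$ of length $\min(n,d-n)$. Since the planes are orthogonal and invariant, their $2p$ eigenvalues form a sub-multiset of the spectrum of $F$. Therefore

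$$
\sum_{j=1}^lg_j\le\sum_{j=1}^l(s_j-s_{d+1-j}),\qquad l\le\min(n,d-n).
$$

If a decreasing sequence is dominated by another in all partial sums, then the sums of their images under an increasing convex function are ordered in the same way (the Tomić–Weyl theorem, see [12]). Applying this to $\ln\cosh$ on $[0,\infty)$ yields (6). ∎

### C. Proof of Lemma 3

Both sides of (7) are continuous in $(P,Q)$. If $(P,Q)$ is replaced by $(P+\eta I,Q+\eta I)$, then $\det E$ becomes a polynomial in $\eta$ with leading coefficient $\pm1$, which is non-zero for all small $\eta>0$. We may therefore assume that $P\succ0$, $Q\succ0$, and $E$ is invertible. In this proof $U$ denotes the last $n$ columns of the identity matrix, and $E_0=E-HH^T$.

*Counting positive eigenvalues.* Let $E$ have $q$ positive eigenvalues, and put $R=I-H^TE^{-1}H$. By block elimination,

$$
\begin{bmatrix}E&H\\H^T&I_K\end{bmatrix}
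$$

is congruent to both $E_0\oplus I_K$ and $E\oplus R$. The first of these is invertible and has $n+K$ positive eigenvalues. By Sylvester's law of inertia, $R$ is invertible and has exactly

$$
k=n+K-q\ge0
$$

positive eigenvalues. Thus $R^{-1}\preceq TT^T$ for some $K\times k$ matrix $T$. (For $k=0$, the corresponding blocks below are absent.) The Woodbury identity $E_0^{-1}=E^{-1}+E^{-1}HR^{-1}H^TE^{-1}$ now gives

$$
Q^{-1}=U^TE_0^{-1}U\preceq U^TE^{-1}U+GG^T,\qquad G=U^TE^{-1}HT. \tag{12}
$$

*Passing to a positive definite matrix.* Let $E_+=\operatorname{diag}(e_1,\dots,e_q)$, and let the columns of $O$ be corresponding orthonormal eigenvectors of $E$. Then $E\preceq OE_+O^T$ and $E^{-1}\preceq OE_+^{-1}O^T$. For $\varepsilon>0$ define

$$
F=E_+\oplus\varepsilon I_k,\qquad Z=\begin{bmatrix}O^TU\\ \sqrt\varepsilon\,G^T\end{bmatrix},\qquad c=1+\varepsilon\|G\|^2.
$$

The matrix $F$ is positive definite of order $n+K$. Using (12) for the second relation, we have

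$$
Z^TFZ\succeq E_{22},\qquad Z^TF^{-1}Z\succeq Q^{-1},\qquad Z^TZ\preceq cI. \tag{13}
$$

In particular, $Z$ has full column rank. Write $Z=VD$ with $D=(Z^TZ)^{1/2}$ and $V^TV=I$. Put $A=V^TFV$ and $B=(V^TF^{-1}V)^{-1}$. Then (13) implies $0\preceq E_{22}\preceq DAD$, $Q\succeq D^{-1}BD^{-1}$, and $D^2\preceq cI$. Since $c\ge1$,

$$
\begin{aligned}
\det(I+E_{22})&\le\det(I+A^{1/2}D^2A^{1/2})\le c^n\det(I+A),\\
\det(I+Q)&\ge\det(I+B^{1/2}D^{-2}B^{1/2})\ge c^{-n}\det(I+B).
\end{aligned}
$$

The left side of (7) thus exceeds that of (6) by at most $n\ln c$. Apply Lemma 2 with $d=n+K$ and let $\varepsilon\to0$. Then $c\to1$, and the ordered eigenvalues of $F$ tend to $\sinh^2s_1,\dots,\sinh^2s_{n+K}$. This proves (7). ∎

### D. Proof of Proposition 1

For $\mu\le t$ we have $\cosh\theta_t(\mu)=\sqrt{t/\mu}$ and $\sinh\theta_t(\mu)=\sqrt{(t-\mu)/\mu}$. For $\mu\ge t$ we have $\theta_t(\mu)=0$. The first property follows from the subtraction formula for $\cosh$.

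For $\mu<t$,

$$
\frac{\partial\theta_t(\mu)}{\partial\ln t}=-\frac{\partial\theta_t(\mu)}{\partial\ln\mu}=\frac12\left(1-\frac\mu t\right)^{-1/2}. \tag{14}
$$

Write $(1-z)^{-1/2}=\sum_{m\ge0}c_mz^m$, where all $c_m>0$, and let $g=\theta_t(b)-\theta_t(a)\ge0$. For $t>a$,

$$
\frac{dg}{d\ln t}=-\frac12\sum_{m\ge1}c_m(a^m-b^m)t^{-m},
$$

which is non-positive and non-decreasing in $t$. Hence $g$ is non-increasing and convex in $\ln t$, by continuity on all of $t\ge a$. The second property follows because $\ln\cosh$ is increasing and convex on $[0,\infty)$.

Since $\psi_t(a,b)$ increases on $[b,a]$, it is largest at $t=a$. Together with $\ln\cosh\ge0$, this gives the third property. Finally, integrating (14) over $\ln\mu$ yields $g\le\frac12(1-a/t)^{-1/2}\ln(a/b)$, and $\ln\cosh g\le g^2/2$ gives the fourth. ∎

### E. Proof of Theorem 1

*Upper bound.* We work in the basis $[W\ U]$. Since $\lambda_{M+1}\le t\le\lambda_M$,

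$$
tC_X^{-1}-I=\begin{bmatrix}-P&0\\0&Q\end{bmatrix}\qquad\text{with }P,Q\succeq0.
$$

The matrix $t(C_N^{-1}-C_X^{-1})$ is positive semidefinite because $C_X\succeq C_N$. It equals $tC_N^{-1}C_SC_X^{-1}$, so it has rank at most $K$ and can be written as $HH^T$ with $H$ of size $N\times K$. Lemma 3 therefore applies to $E=tC_N^{-1}-I$.

We have $I+E_{22}=tU^TC_N^{-1}U$ and $I+Q=t(U^TC_XU)^{-1}$, so the left side of (7) is $\Gamma$. Furthermore, $e_i=t/\mu_{N+1-i}-1$, and thus $s_i=\theta_t(\mu_{N+1-i})$. By the convention $\mu_i=\infty$ for $i\le0$, this also holds for $i>N$. Hence

$$
s_j=\theta_t(b_j),\qquad s_{n+K+1-j}=\theta_t(\mu_{M-K+j})=\theta_t(a_j).
$$

By (2) we have $t\ge\mu_{M+1}$, and by Proposition 1 the right side of (7) is $\Psi(t)$.

*Attainment in a plane.* Consider a plane on which $C_N$ has eigenvalues $b\le a<t$. Put

$$
w=\sqrt{(t-a)(t-b)}>0,\qquad x=t-w\in[b,a].
$$

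Choose an orthonormal basis of the plane whose first vector has noise variance $x$, and let $y$ be the off-diagonal entry of the noise covariance in this basis. We pair the noise block with a rank-one signal block:

$$
C_N'=\begin{bmatrix}x&y\\y&a+b-x\end{bmatrix},\qquad
C_S'=\begin{bmatrix}w&-y\\-y&y^2/w\end{bmatrix}\succeq0. \tag{15}
$$

The identity $\det(tI-C_N')=w^2$ reads $w(t-a-b+x)-y^2=w^2$, that is, $a+b-x+y^2/w=x$. Hence $C_N'+C_S'=\operatorname{diag}(t,x)$. Since $(C_N'^{-1})_{22}=x/(ab)$, dropping the second basis vector contributes $\frac12\ln\frac{x^2}{ab}=\psi_t(a,b)$ to (3).

*Attainment in general.* Let $u_1,\dots,u_N$ be orthonormal eigenvectors of $C_N$ for $\mu_1,\dots,\mu_N$. We build $C_S$ from at most one rank-one term for each $j=1,\dots,K$:

- If $j\le r$ and $a_j<t$, use (15) on the span of $u_{M-K+j}$ and $u_{N+1-j}$.
- If $j\le r$ and $a_j\ge t$, use $(t-b_j)\,u_{N+1-j}u_{N+1-j}^T$.
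- If $j>r$ and $\mu_{M-K+j}<t$, use $(t-\mu_{M-K+j})\,u_{M-K+j}u_{M-K+j}^T$.

These terms act on mutually orthogonal $C_N$-invariant subspaces. In each plane, keep the first basis vector and drop the second. Among the $u_i$ outside these planes, keep those with $i\le M$ and drop the others.

This selects $M$ vectors from an orthonormal eigenbasis of $C_X$. Because $\mu_{M+1}\le t\le\mu_{M-K}$, all retained variances are at least $t$ and all discarded variances are at most $t$. The selection is thus a PCA with $\lambda_{M+1}\le t\le\lambda_M$.

Both matrices in (3) are diagonal. The discarded direction associated with $j\le r$ contributes $\psi_t(a_j,b_j)$, and the others contribute zero. Hence $\Gamma=\Psi(t)$, which is the loss when $\mathbf S$ and $\mathbf N$ are Gaussian. ∎

### F. Proof of Theorem 2

Let $K\le M$. By (2), $\lambda_{M+1}\in[\mu_{M+1},a_1]$, and Theorem 1 gives $\Gamma\le\Psi(\lambda_{M+1})$. It remains to maximize $\Psi$ on this interval.

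On $[\mu_{M+1},a_r]$, every term of $\Psi$ is increasing. On $[a_{k+1},a_k]$, the terms with $j\le k$ are affine in $\ln t$, and those with $j>k$ are convex in $\ln t$ by Proposition 1. The maximum over such an interval is thus taken at an endpoint. Consequently,

$$
\Gamma\le\max_{1\le k\le r}\Psi(a_k)=\Lambda, \tag{16}
$$

and Lemma 1 with (5) gives the upper bound. Each $a_k$ lies in $[\mu_{M+1},\mu_{M-K}]$, so $\Lambda$ is attained by the second part of Theorem 1.

If $\mu_M>\mu_{M+1}$, then $t=a_k>\mu_{M+1}$. In the construction of Appendix E, replace the coefficients $t-b_j$ by $t-b_j-\varepsilon$ for a small $\varepsilon>0$. All discarded variances are then strictly below $t$, so the principal subspace is unique, and the loss tends to $\Psi(a_k)$ as $\varepsilon\to0$.

For $K>M$ we have $a_1=\mu_{M-K}=\infty$. Every $t\ge\mu_{M+1}$ is then admissible in the second part of Theorem 1, and $\Psi(t)\ge\frac12\ln(t/\mu_N)\to\infty$. ∎

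### G. Proof of Theorem 3

Inequality (16) concerns only covariance matrices, and Lemma 1 gives $\Delta\le J(\mathbf N)\le\delta$. This proves the upper bound. For $\delta=0$ the lower bound is contained in Theorem 2, so let $0<\delta'<\delta$.

Choose $C_S\ne0$ of rank at most $K$ and a PCA with $\Gamma=\Lambda$. If $\Lambda>0$, Theorem 2 provides them. If $\Lambda=0$, any rank-one $C_S$ will do, since $\Gamma$ is the loss of a Gaussian model and so $0\le\Gamma\le\Lambda$. Let $\mathbf S$ be Gaussian. We construct noise whose non-Gaussianity disappears under Gaussian smoothing.

Let $Z$ be a standard Gaussian scalar, let $[Z]_m$ be the multiple of $1/m$ nearest to $Z$, and put

$$
\zeta_m=[Z]_m+e^{-\delta'}\left(Z-[Z]_m\right).
$$

Outside a null set, the map $Z\mapsto\zeta_m$ is odd, injective, and piecewise affine with slope $e^{-\delta'}$. Thus $\zeta_m$ has mean zero and $h(\zeta_m)=h(Z)-\delta'$. Since $|\zeta_m-Z|\le1/(2m)$, its standard deviation $\sigma_m$ tends to one. The unit-variance RV $\xi_m=\zeta_m/\sigma_m$ therefore satisfies

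$$
J(\xi_m)=\delta'+\ln\sigma_m\to\delta',\qquad \mathrm E(\xi_m-Z)^2\to0. \tag{17}
$$

Choose a unit vector $v$ outside the two proper subspaces $C_N^{1/2}\ker C_S$ and $C_N^{1/2}\operatorname{range}W$. Let $\mathbf G$ be zero-mean Gaussian with covariance $I-vv^T$, with $\mathbf G$, $Z$, and $\mathbf S$ independent, and set

$$
\mathbf N_m=C_N^{1/2}(\xi_mv+\mathbf G),\qquad \mathbf X_m=\mathbf S+\mathbf N_m.
$$

The covariance of $\mathbf N_m$ is $C_N$, so the PCA and $\Gamma$ do not depend on $m$. Moreover, $J(\mathbf N_m)=J(\xi_m)\le\delta$ for large $m$.

Both $\mathbf X_m$ and $W^T\mathbf N_m$ have the form $\xi_mu+\mathbf G'$, with a fixed vector $u$ and a Gaussian $\mathbf G'$ independent of $Z$. The covariance $\Sigma$ of $\mathbf G'$ is, respectively,

$$
C_S+C_N^{1/2}(I-vv^T)C_N^{1/2}\qquad\text{and}\qquad W^TC_N^{1/2}(I-vv^T)C_N^{1/2}W.
$$

Both matrices are positive definite by the choice of $v$. The Gaussian RV $Zu+\mathbf G'$ has the same mean and covariance as $\xi_mu+\mathbf G'$. Conditioning on $Z$ and using the joint convexity of divergence, we get from (17)

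$$
J(\xi_mu+\mathbf G')\le\tfrac12\,u^T\Sigma^{-1}u\;\mathrm E(\xi_m-Z)^2\to0.
$$

Thus $J(W^T\mathbf N_m)$ and $J(\mathbf X_m)$ tend to zero, and so does $J(W^T\mathbf X_m)\le J(\mathbf X_m)$. By Lemma 1 the loss tends to $\Lambda+\delta'$. Letting $\delta'\uparrow\delta$ completes the proof. ∎
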